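\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\sc Expected Approximation Errors of\\ Hierarchical Models with Relabelled States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mont\'ufar and Rauh showed that the expected Kullback-Leibler divergence from a uniformly random distribution to many standard models tends to $1-\gamma$. They suggested that the union of all relabellings of a partition model can do much better. We study how far relabelling reduces the error of hierarchical models of binary variables, under any symmetric Dirichlet prior. For interactions of order at most three, the error tends to zero if and only if the clique number of the interaction graph tends to infinity. In particular, a random distribution is asymptotically a relabelled Ising model. The spectrum of its coupling matrix is forced, and for the uniform prior it is $-1,-1,-\frac12,-\frac12,-\frac13,-\frac13,\dots$. For decomposable models with cliques of size $w$ we prove upper and lower bounds which show that the least error is doubly exponentially small in $w$.
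\end{abstract}

\section{Introduction}

Let $\Xcal$ be a set of $N$ states, and let $\Mcal$ be a set of probability distributions on $\Xcal$. The error with which $\Mcal$ approximates a distribution $p$ is
\[
D(p\|\Mcal)=\inf_{q\in\Mcal}D(p\|q),\qquad D(p\|q)=\sum_{x\in\Xcal}p(x)\log\frac{p(x)}{q(x)},
\]
with natural logarithms. Its maximum over $p$ was studied in \cite{Ay,Rauh}. Mont\'ufar and Rauh \cite{MR} computed its expectation $\av{D(p\|\Mcal)}$ under Dirichlet priors. For the uniform prior they found one limit, $1-\gamma\approx0.4228$, for all sufficiently small independence models, partition models, disjoint mixtures of products and decomposable models. Here $\gamma$ is Euler's constant. The uniform distribution alone already attains this value.

To get below $1-\gamma$, they considered the union of all partition models with two blocks of given sizes, and they predicted a substantial improvement for equal blocks. This union has the form
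\[
\Mcal^*=\{q\circ\pi : q\in\Mcal,\ \pi\text{ a permutation of }\Xcal\}.
\]
It has the same dimension as $\Mcal$. Its error measures how well $p$ can be fitted by $\Mcal$ when the states may be encoded freely. For which of the usual models does relabelling remove the whole error? When it does not, how much remains?

The closest earlier result concerns the independence model of $n$ bits, for which the best relabelling is a minimum entropy code in the sense of \cite{Barlow}. Painsky, Rosset and Feder \cite[Theorems 1 and 2]{PRF} showed that the worst-case error is then of order $n$, while the expected error under the uniform prior is at most $0.0162+o(1)$ bits.

We treat models with interactions. We construct pairwise interaction models whose error after relabelling tends to zero. We prove that large cliques are necessary for this, even when interactions of order three are allowed, and we determine all sequences of pairwise parameters that succeed. For decomposable models with cliques of at most $w$ variables, the least error is $\exp(-2^{\Theta(w)})$ once $n$ is large.

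Section~\ref{sec:prelim} introduces the models and the prior. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:disc}. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hierarchical models}

Let $\Xcal=\{-1,1\}^n$ and $N=2^n$. We regard a function $f$ on $\Xcal$ as a random variable under the uniform distribution $u$, with mean $\E f$ and norms $\|f\|_k$. Write $q_f=e^f/(N\E e^f)$. The \emph{hierarchical model} of a simplicial complex $\Scal$ on $\{1,\dots,n\}$ is
\[
\Mcal_\Scal=\Big\{q_f : f(x)=\sum_{\emptyset\ne S\in\Scal}\theta_S\prod_{i\in S}x_i,\ \theta_S\in\mathbb R\Big\}.
\]
Its \emph{order} is $\max_{S\in\Scal}|S|$. Its \emph{interaction graph} has the two-element sets of $\Scal$ as edges, and $\omega(\Scal)$ is the size of a largest clique in this graph. If $\{1\}$ is the only facet, then $\Mcal_\Scal^*$ is the union of balanced bipartition models considered in \cite{MR}.

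Models of order two are \emph{Ising models}. For them
\begin{equation}\label{eq:ising}
f(x)=b^{\top}x+\tfrac12x^{\top}Jx,
\end{equation}
where $J$ is symmetric with zero diagonal. We write $|b|$ for the Euclidean norm and $\|J\|_F$ for the Frobenius norm.

A model is \emph{decomposable} if the facets of $\Scal$ can be arranged in a tree in which the facets containing any given variable form a subtree. Its order then equals $\omega(\Scal)$. Colouring the variables along the tree shows that the chromatic number of the interaction graph is also $\omega(\Scal)$.

\subsection{Dirichlet prior}

Fix $a>0$. Throughout, $\av{\cdot}$ is the expectation over $p\sim\Dir_{(a,\dots,a)}$. That is, $p(x)=Z_x/\sum_yZ_y$, where the $Z_x$ are independent copies of a gamma variable $Z$ with shape $a$ and scale one. The uniform prior is the case $a=1$. Positive constants $c,C$ may depend on $a$ and may change from line to line.

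Let $\xi=\log Z-\E\log Z$. By the Weierstrass product for the gamma function,
\begin{equation}\label{eq:Lambda}
\Lambda(s):=\E e^{s\xi}=\prod_{k\ge0}\frac{e^{s/(a+k)}}{1+s/(a+k)}\qquad(\operatorname{Re}s>-a).
\end{equation}
The product continues $\Lambda$ meromorphically to $\mathbb C$. Put
\[
\mu=(\mu_1,\mu_2,\dots)=\Big(-\frac1a,-\frac1a,-\frac1{a+1},-\frac1{a+1},-\frac1{a+2},-\frac1{a+2},\dots\Big).
\]
Then \eqref{eq:Lambda} gives the classical identities in law (see \cite{Gordon})
\begin{equation}\label{eq:series}
\xi\overset{d}{=}-\sum_{k\ge0}\frac{Y_k-1}{a+k}\overset{d}{=}\frac12\sum_{j\ge1}\mu_j(W_j^2-1),
\end{equation}
with independent standard exponential variables $Y_k$ and independent standard normal variables $W_j$.

\section{Expected divergences after relabelling}\label{sec:results}

\begin{thm}\label{thm:upper}
If $\omega=\omega(\Scal)\ge2$, then
\[
\av{D(p\|\Mcal_\Scal^*)}\le C\,\frac{(\log\omega)^2}{\omega}.
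\]
The bound already holds for the relabellings of one explicit Ising distribution in $\Mcal_\Scal$.
\end{thm}

The full pairwise model, with $n(n+1)/2$ parameters, thus has error $O((\log n)^2/n)$ after relabelling. The next result shows that the cliques are needed.

\begin{thm}\label{thm:clique}
For every $\omega$ there is $c(\omega,a)>0$ such that, for all sufficiently large $n$,
\[
\av{D(p\|\Mcal_\Scal^*)}\ge c(\omega,a)
\]
whenever $\Scal$ has order at most three and $\omega(\Scal)\le\omega$. Hence, for complexes $\Scal_n$ of order at most three on $n$ variables,
\[
\av{D(p\|\Mcal_{\Scal_n}^*)}\to0\quad\Longleftrightarrow\quad\omega(\Scal_n)\to\infty .
\]
\end{thm}

For Ising models the successful parameters can be described completely.

\begin{thm}\label{thm:rigid}
Let $q_n=q_{f_n}$, where $f_n$ has the form \eqref{eq:ising} with parameters $b_n,J_n$. Then $\av{D(p\|\{q_n\}^*)}\to0$ if and only if all of the following hold:
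\begin{itemize}
\item $|b_n|\to0$;
\item $\max_i\sum_j(J_n)_{ij}^2\to0$;
\item the eigenvalues of $J_n$, suitably ordered and padded with zeros, converge to $\mu$ in $\ell^2$.
\end{itemize}
If the parameters depend measurably on $p$ and $D(p\|\{q_n\}^*)\to0$ in probability, then the three limits hold in probability.
\end{thm}

The last result allows interactions of any order. Without relabelling, and for $a=1$, the decomposable models in it have error $1-\gamma+o(1)$ by \cite{MR}.

\begin{thm}\label{thm:decomp}
For every $w\ge1$ and all $n\ge n_0(w,a)$:
\begin{itemize}
\item If the interaction graph of $\Scal$ has chromatic number at most $w$, in particular if $\Mcal_\Scal$ is decomposable with $\omega(\Scal)\le w$, then
\[
\av{D(p\|\Mcal_\Scal^*)}\ge\exp(-Cw2^w).
\]
\item If $w\ge w_0(a)$, then there is a decomposable model with $\omega(\Scal)\le w$ and
\[
\av{D(p\|\Mcal_\Scal^*)}\le\exp(-2^{w/31}).
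\]
\end{itemize}
\end{thm}

Together with Theorem~\ref{thm:upper}, this extends the equivalence in Theorem~\ref{thm:clique} to all decomposable models, and to all hierarchical models whose interaction graphs are perfect.

\section{Discussion}\label{sec:disc}

For the models of \cite{MR}, the expected error is nearly the same whenever the dimension is small. After relabelling, the graph matters more than the dimension. All interactions of order at most three on a balanced complete tripartite graph give a model of dimension $\Theta(n^3)$, and its error stays bounded away from zero. Pairwise interactions among only $\lceil\log n\rceil$ of the variables give an error that tends to zero.

The proofs compare the law of $\log q(x)$, for uniform $x$, with the law of $\xi$. The latter has an exponential lower tail and a much lighter upper tail. A quadratic form can imitate this only if the couplings between its weakly influential variables are almost negative semidefinite, and this forces large cliques. Limit laws of quadratic forms were described in \cite{NP} for Gaussian variables, and in \cite{BDMM} for general variables and coefficients in $\{0,1\}$. Lemma~\ref{lem:limit} follows the idea of \cite{BDMM} of separating the influential variables, but it allows real coefficients and linear terms.

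The upper bound in Theorem~\ref{thm:decomp} may be surprising, since a function of $w$ bits cannot single out an event of probability below $2^{-w}$. The main step is Lemma~\ref{lem:geom}, which shows that a sum of such functions along a path can reproduce exponentially many moments of a geometric law exactly.

We leave two questions open.
\begin{itemize}
\item Does the clique criterion hold for interactions of order four and higher? The undecided case is that of bounded clique number and unbounded chromatic number.
\item What are the exact rates? The constant in Theorem~\ref{thm:clique} comes from a compactness argument. We do not claim that the rate in Theorem~\ref{thm:upper} or the constant $1/31$ in Theorem~\ref{thm:decomp} is optimal.
\end{itemize}

\appendix
\section{Proofs}\label{sec:proofs}

For a real random variable $Y$, let $\bar Y$ be its increasing quantile function on $(0,1)$. Recall that $\|\bar Y-\bar Y'\|_k\le\|Y-Y'\|_k$ for every coupling and every $k\geq1$, and that $\|\bar Y-\bar Y'\|_1$ is the $L^1$ distance between the distribution functions. The \emph{profile} of a distribution $p$ is $\hat p=\overline{Np}$. We put $g=\overline{Z/a}$.

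We use Bonami's inequality \cite[Chapter 9]{OD}: a polynomial $P$ of degree at most $d$ in independent uniform signs satisfies $\|P\|_k\le(k-1)^{d/2}\|P\|_2$ for $k\ge2$. For $d=2$, summing the exponential series gives
\begin{equation}\label{eq:expmom}
\E\exp\big(|P|/(2e\|P\|_2)\big)\le2 .
\end{equation}
A square integrable polynomial of degree two in countably many signs is the sum of a bounded one and one of arbitrarily small $L^2$ norm. So all its exponential moments are finite.

\begin{lemma}\label{lem:profile}
\leavevmode
\begin{enumerate}
\item[(i)] $D(p\|\{q\}^*)=\int\hat p\log(\hat p/\hat q)\ge\frac12\|\hat p-\hat q\|_1^2$.
\item[(ii)] $\av{\|\hat p-g\|_2}\le CN^{-1/6}$.
\item[(iii)] If $\E f=0$, $\|f\|_2\le C_0$ and $\E e^{2f}\le C_0$, then
\[
\av{D(p\|\{q_f\}^*)}\le C(a,C_0)\big(\|\bar f-\bar\xi\|_4^2+N^{-1/6}\big).
\]
\item[(iv)] If the $f_n$ have mean zero and degree at most three, and $\|\hat q_{f_n}-g\|_1\to0$, then $f_n$ is bounded in $L^2$ and converges in law to $\xi$.
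\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) combines the rearrangement inequality with Pinsker's inequality.

(ii) Let $z$ be the empirical quantile function of the variables $Z_x/a$, and let $F$ be the distribution function of $Z/a$. The empirical distribution function has variance at most $(1-F)/N$, so $\av{\|z-g\|_1}\le N^{-1/2}\int_0^\infty\sqrt{1-F}$. Moreover, $\|\hat p-z\|_1=|1-\int z|\le\|z-g\|_1$, and $\av{\|\hat p\|_4^4}\le a(a+1)(a+2)(a+3)/a^4$. Now use $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ and H\"older's inequality.

(iii) Since $p$ is independent of $\sum_yZ_y$, we have $Np(x)=\E[Z_x/a\mid p]$. Jensen's inequality gives $\av{\int\hat p\log\hat p}\le\int g\log g$. By (i) and (ii), the expected divergence is therefore at most
\[
\int g\log g-\int g\bar f+\log\E e^f+CC_0N^{-1/6}.
\]
Put $\varphi=\bar f+\E\log(Z/a)$, so that $\varphi-\log g=\bar f-\bar\xi$. The first three terms equal
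\[
\int g(\log g-\varphi)+\log\int e^\varphi\le\int\big(e^\varphi-g-g(\varphi-\log g)\big)\le\frac12\int(g+e^\varphi)(\bar f-\bar\xi)^2 .
\]
The Cauchy-Schwarz inequality finishes the proof.

(iv) The polynomials $P_n=f_n-\log\E e^{f_n}$ converge in law to $\log(Z/a)$. The Bonami and Paley-Zygmund inequalities give $\Prob(|P_n|\ge\|P_n\|_2/2)\ge c$. Tightness thus bounds $\|P_n\|_2$. Hence the means converge, and $f_n=P_n-\E P_n$ converges in law to $\xi$.
\end{proof}

If $Y\ge0$, $\E Y=1$, $\E Y^2\le3$ and $v\geq0$, then
\begin{equation}\label{eq:onesided}
\E e^{-v(Y-1)}\le e^v\big(1-v+\tfrac32v^2\big)\le e^{3v^2/2}.
\end{equation}
This will bound $\E e^{2f}$ in both of our constructions.

\subsection*{Proof of Theorem~\ref{thm:upper}}

Let $m=\lfloor\omega/(1+\log\omega)\rfloor$ and $m_j=\lfloor m/j\rfloor$ for $j\le m$. Since $\sum_jm_j\le\omega$, a largest clique contains disjoint blocks of these sizes. Let $S_j$ be the sum of the variables in block $j$, divided by $\sqrt{m_j}$, and set
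\[
f=\frac12\sum_{j\le m}\mu_j(S_j^2-1).
\]
Then $q_f$ is an Ising distribution in $\Mcal_\Scal$. We have $\E f=0$ and $\|f\|_2\le C$, and $\E e^{2f}\le C$ by \eqref{eq:onesided}.

Tusn\'ady's inequality \cite{BM} couples $S_j$ with a standard normal $W_j$ so that $|S_j-W_j|\le(2+W_j^2/4)/\sqrt{m_j}$. Hence $\|S_j^2-W_j^2\|_4^2\le C/m_j$. Take these couplings independently. Independent centred variables $X_j$ satisfy $\|\sum X_j\|_4^2\le\sqrt3\sum\|X_j\|_4^2$, so \eqref{eq:series} gives
\[
\|\bar f-\bar\xi\|_4^2\le C\Big(\sum_{j\le m}\frac1{j^2m_j}+\sum_{j>m}\frac1{j^2}\Big)\le C\,\frac{1+\log m}{m}.
\]
Apply Lemma~\ref{lem:profile}(iii), noting that $N\ge2^\omega$. \qed

\subsection*{Proofs of Theorems~\ref{thm:clique} and~\ref{thm:rigid}}

\begin{lemma}\label{lem:limit}
Let $f_n$ have the form \eqref{eq:ising} and be bounded in $L^2$. Along a subsequence there are principal submatrices $K_n$ of $J_n$ with the following properties.
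\begin{enumerate}
\item[(i)] The largest row norm of $K_n$ tends to zero. The eigenvalues $\lambda_{n,j}$ of $K_n$, ordered by decreasing modulus and padded with zeros, have limits $\lambda_j$, and $\|K_n\|_F^2\to\sum_j\lambda_j^2+2\sigma^2$ for some $\sigma\ge0$.
\item[(ii)] There are real random variables $A,V,v_1,v_2,\dots$ with $\E A=0$ and $\sum_jv_j^2\le V$, where $|A|$ and $V$ have all exponential moments, such that
\[
|b_n|^2+\tfrac12\big(\|J_n\|_F^2-\|K_n\|_F^2\big)\to\E A^2+\E V .
\]
\item[(iii)] For imaginary $s$ we have $\E e^{sf_n}\to\Pi(s)M(s)$, where
\begin{align*}
\Pi(s)&=\prod_je^{-s\lambda_j/2}(1-s\lambda_j)^{-1/2},\\
M(s)&=\E\exp\Big(sA+\frac{s^2}2\Big(\sigma^2+V+\sum_jv_j^2\frac{s\lambda_j}{1-s\lambda_j}\Big)\Big).
\end{align*}
The second formula defines a holomorphic function on the complement in $\mathbb C$ of the discrete set $\{1/\lambda_j:\lambda_j\ne0\}$.
\end{enumerate}
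\end{lemma}

\begin{proof}
Order the variables by decreasing influence $I_{n,i}=b_{n,i}^2+\sum_j(J_n)_{ij}^2$. The sum of the influences is bounded, so $I_{n,i}=O(1/i)$. Pass to a subsequence on which $I_{n,i}\to I_i$ for all $i$. Then $\sum_iI_i<\infty$. Choose $m_n\to\infty$ so slowly that $\sum_{i\le m_n}|I_{n,i}-I_i|\to0$. It follows that
\begin{equation}\label{eq:tight}
\lim_{m\to\infty}\limsup_{n\to\infty}\sum_{m<i\le m_n}I_{n,i}=0 .
\end{equation}
Write $x=(y,z)$, where $y$ consists of the first $m_n$ terms of one infinite sequence of signs. Then
\[
f_n=A_n(y)+v_n(y)^\top z+\tfrac12z^\top K_nz,
\]
where $A_n$ is centred and of degree at most two, and $v_n$ is affine. The rows of $K_n$ have squared norm $O(1/m_n)$, and $|\lambda_{n,j}|=O(j^{-1/2})$ uniformly in $n$. A further subsequence gives (i).

Let $v_{n,j}$ be the coordinates of $v_n$ in an orthonormal eigenbasis of $K_n$. Setting $y_i=0$ for $i>m$ changes $A_n$ and $v_n$, in squared $L^2$ norm, by at most the sum in \eqref{eq:tight}. After this truncation, $A_n$, $v_{n,j}$ and $|v_n|^2$ lie in a bounded set of functions of $y_1,\dots,y_m$. So each of these sequences is relatively compact in $L^1$, and hence in $L^2$, because the two norms are equivalent on polynomials of degree two. Along a diagonal subsequence they converge, in $L^2$ and almost surely, to polynomials $A$, $v_j$ and $V$ of degree at most two. The left side of the limit in (ii) equals $\E A_n^2+\E|v_n|^2$. This proves (ii).

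Replace the coordinates of $z$, one at a time, by independent standard normal variables. This is Lindeberg's method, as used in \cite{MOO}. The coefficient of the variable $x_i$ being replaced is affine in the other variables and has $L^3$ norm $O(I_{n,i}^{1/2})$. By Taylor's formula, for fixed imaginary $s$, the total change in $\E e^{sf_n}$ is $O(\sum_{i>m_n}I_{n,i}^{3/2})=O(m_n^{-1/2})$. Since $\tr K_n=0$, integrating out the normal variables gives the conditional expectation
\[
\prod_je^{-s\lambda_{n,j}/2}(1-s\lambda_{n,j})^{-1/2}\cdot\exp\Big(sA_n+\frac{s^2}2\Big(|v_n|^2+\sum_jv_{n,j}^2\frac{s\lambda_{n,j}}{1-s\lambda_{n,j}}\Big)\Big).
\]
The logarithm of the $j$th factor is $s^2\lambda_{n,j}^2/4+O(j^{-3/2})$, so the product tends to $\Pi(s)e^{s^2\sigma^2/2}$. The terms $j>m$ of the last sum contribute $O(|v_n|^2m^{-1/2})$, so we can pass to the limit in it almost surely. The whole expression has modulus at most one, and bounded convergence gives the limit in (iii).

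On a compact set avoiding the points $1/\lambda_j$, the exponent in $M(s)$ is $O(1+|A|+V)$. Hence $M$ is holomorphic.
\end{proof}

The induction on neighbourhoods in the next proof is modelled on bounds for the Lov\'asz theta function, see \cite{AK}.

\begin{lemma}\label{lem:graph}
Let $K$ be a symmetric matrix with zero diagonal and $\|K\|_F\le1$, supported on the edges of a graph with clique number at most $\omega$. If all eigenvalues of $K$ are at most $\varepsilon\in[0,1]$, then all of them are at least $-2\varepsilon^{3^{1-\omega}}$.
\end{lemma}

\begin{proof}
For $\omega=1$ we have $K=0$. Let $\omega\ge2$. The $i$th column $k_i$ of $K$ is supported on the neighbourhood of $i$. The principal submatrix on this neighbourhood satisfies the hypotheses with $\omega-1$. By induction,
\[
\tr K^3=\sum_ik_i^\top Kk_i\ge-2\varepsilon^{3^{2-\omega}}\sum_i|k_i|^2\ge-2\varepsilon^{3^{2-\omega}} .
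\]
If $\lambda\le0$ is the least eigenvalue, then $\tr K^3\le\lambda^3+\varepsilon$. Hence $|\lambda|^3\le3\varepsilon^{3^{2-\omega}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
Suppose that the lower bound fails for some $\omega$. By Lemma~\ref{lem:profile}(i), (ii) and (iv), along a sequence $n\to\infty$ there are centred polynomials $f_n$ of degree at most three which are bounded in $L^2$, converge in law to $\xi$, and have interaction graphs with clique number at most $\omega$. Apply Lemma~\ref{lem:limit} to their quadratic parts
\[
Q_n(x)=\tfrac12\big(f_n(x)+f_n(-x)\big).
\]
Along a further subsequence, $(f_n(x),f_n(-x))$ converges in law to a pair $(\xi,\xi')$ with equal marginals. So $Q=(\xi+\xi')/2$ satisfies $\E e^{sQ}=\Pi(s)M(s)$ for imaginary $s$. If such a transform extends holomorphically to a vertical strip around the imaginary axis, then $\E e^{sQ}$ is finite and equals the extension in that strip \cite[Chapter 7]{Lukacs}. Thus the identity holds for every real $s$ with $s\lambda_j<1$ for all $j$.

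Suppose that some $\lambda_j$ is positive, and let $\lambda_+$ be the largest. For $0<s<1/\lambda_+$ we have $s\lambda_j/(1-s\lambda_j)>-1$ for all $j$, so $M(s)\ge\E e^{sA}\ge1$. Also $\Pi(s)\to\infty$ as $s\uparrow1/\lambda_+$. But convexity gives $\E e^{sQ}\le\Lambda(s)$, which stays bounded. Therefore all $\lambda_j\le0$.

Suppose that all $\lambda_j$ vanish. Then $Q$ has all exponential moments. Since $-\xi=\xi'-2Q$, we get
\[
\big(\E e^{-a\xi}\big)^2\le\Lambda(2a)\,\E e^{-4aQ}<\infty ,
\]
which contradicts $\E Z^{-a}=\infty$. Therefore $\lambda_1<0$.

Since $|\lambda_{n,j}|=O(j^{-1/2})$, the largest eigenvalue of $K_n$ tends to zero, while the least tends to $\lambda_1<0$. The norms $\|K_n\|_F$ are bounded, so after a fixed rescaling this contradicts Lemma~\ref{lem:graph}. This proves the lower bound. The equivalence follows with Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
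We first show that $\|\hat q_n-g\|_1\to0$ implies the three conditions. By Lemma~\ref{lem:profile}(i) and (ii) this gives their necessity. It also gives the statement in probability, by passing to almost surely convergent subsequences.

It suffices to prove the conditions along a subsequence of any given subsequence. By Lemmas~\ref{lem:profile}(iv) and~\ref{lem:limit}, we may assume that $\Lambda=\Pi M$ on the imaginary axis. The function $\Pi^2=\prod_je^{-s\lambda_j}/(1-s\lambda_j)$ is meromorphic on $\mathbb C$ and has no zeros. By the identity theorem, $M^2=\Lambda^2/\Pi^2$ is meromorphic too. In particular, $M$ grows at most polynomially near each point $1/\lambda_j$.

For real $s$ in the domain of $M$, Jensen's inequality gives
\[
\log M(s)\ge\frac{s^2}2\sum_j\E v_j^2\,\frac{s\lambda_j}{1-s\lambda_j}.
\]
Fix a nonzero value $\lambda$ among the $\lambda_j$, and let $s\lambda\uparrow1$. The terms with $\lambda_j\ne\lambda$ have a bounded sum. If $\E v_j^2>0$ for some $j$ with $\lambda_j=\lambda$, then $\log M(s)$ grows at least like a positive multiple of $1/(1-s\lambda)$, which is impossible. Hence $v_j=0$ almost surely whenever $\lambda_j\ne0$, and
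\[
M(s)=\E\exp\big(sA+\tfrac12s^2(\sigma^2+V)\big).
\]
This function is entire and positive on $\mathbb R$. All poles of $\Lambda^2$ and $\Pi^2$ are real, so they agree, with multiplicities. Thus $(\lambda_j)=\mu$. Now \eqref{eq:Lambda} gives $\Pi^2=\Lambda^2$, so $M=1$ and
\[
0=M''(0)=\E A^2+\sigma^2+\E V .
\]
By Lemma~\ref{lem:limit}(ii), $|b_n|\to0$ and $\|J_n-K_n\|_F\to0$, where $K_n$ is padded with zeros. By Lemma~\ref{lem:limit}(i), the row norms tend to zero uniformly, and $(\lambda_{n,j})_j\to\mu$ in $\ell^2$. By the Hoffman-Wielandt inequality, the spectra of $J_n$ and $K_n$ can be matched within $\ell^2$ distance $\|J_n-K_n\|_F$. This proves the three conditions.

Conversely, assume the conditions. All influences tend to zero uniformly, so the replacement in the proof of Lemma~\ref{lem:limit} applies to all variables. By \eqref{eq:series}, $f_n\to\xi$ in law. As $\|f_n\|_8$ is bounded, $\|\bar f_n-\bar\xi\|_4\to0$.

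It remains to bound $\E e^{2f_n}$. Write $J_n=J'+J''$, where $J'$ is the part of the spectral decomposition belonging to the first $m$ eigenvalues. Then
\[
f_n=\tfrac12(x^\top J'x-\tr J')+\big[b_n^\top x+\tfrac12(x^\top J''x-\tr J'')\big].
\]
For fixed $m$ and large $n$, the matrix $J'$ is negative semidefinite, so the first term is bounded above uniformly in $n$. For large $m$ and $n$, the bracket has $L^2$ norm at most $1/(4e)$. So \eqref{eq:expmom} bounds $\E e^{2f_n}$, and Lemma~\ref{lem:profile}(iii) applies.
\end{proof}

\subsection*{Proof of the lower bound in Theorem~\ref{thm:decomp}}

By adding unused colours we may assume that $w$ is large in terms of $a$. Let $R=2^w$. For $s\in\{-1,1\}^w$, let $s\cdot x$ be obtained by multiplying the variables of colour $i$ by $s_i$. The variables of each $S\in\Scal$ have distinct colours. So, for $q\in\Mcal_\Scal$ and $F=\log(Nq)$,
\begin{equation}\label{eq:orbit}
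\sum_sF(s\cdot x)=R\,\E F\qquad\text{for all }x .
\end{equation}
Let $\zeta=\log(Z/a)$. For $t\ge0$ we have $ce^{-at}\le\Prob(\zeta\le-t)\le Ce^{-at}$ and $\Prob(\zeta>t)\le C\exp(-ae^t/2)$. Let $\kappa$ be the supremum distance between the distribution functions of $F$ and $\zeta$. We claim that $\kappa\ge\exp(-CwR)$, and we may assume $\kappa<1/(2R)$.

Choose $L=Cw$ with $\Prob(\zeta\le-L)\le1/(2R)$. By a union bound, some $x$ has $F(s\cdot x)>-L$ for all $s$. Hence $\E F>-L$. Put $t=2\log R$. If $F(x)\le-R(L+t)$, then \eqref{eq:orbit} forces $F(s\cdot x)>t$ for some $s$. Another union bound gives
\[
ce^{-aR(L+t)}-\kappa\le R\big(Ce^{-aR^2/2}+\kappa\big),
\]
which proves the claim.

The distribution functions of $Nq$ and $Z/a$ are also at distance $\kappa$. The first is monotone, and the second is H\"older continuous with exponent $\min(a,1)$. So they differ by at least $\kappa/4$ on an interval of length $c\kappa^{1/\min(a,1)}$. Consequently, $\|\hat q-g\|_1\ge\eta:=\exp(-CwR)$ for all $q\in\Mcal_\Scal$. By Lemma~\ref{lem:profile}(i), (ii) and Jensen's inequality,
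\[
\av{D(p\|\Mcal_\Scal^*)}\ge\tfrac12\big(\eta-CN^{-1/6}\big)_+^2,
\]
which is at least $\eta^2/8$ for large $n$. \qed

\subsection*{Proof of the upper bound in Theorem~\ref{thm:decomp}}

We imitate the exponential variables in \eqref{eq:series}. For an integer $\tau\ge6$ put
\[
T=2^\tau,\qquad r=\frac1{8T^3},\qquad\ell=\log(1+1/r).
\]
A standard exponential variable can be written as $Y=\ell G+U$, where $G=\lfloor Y/\ell\rfloor$ and $U$ are independent. The variable $G$ is geometric, with $\E\binom Gi=r^i$ for all $i$. The variable $U$ has density $(1+r)e^{-y}$ on $[0,\ell]$.

For $G$ we use the familiar fact that parity constraints around a cycle are independent unless all of them are imposed.

\begin{lemma}\label{lem:geom}
There is a function $\tilde G$ of finitely many uniform signs, with values in $\{0,\dots,T\}$, such that $\E\binom{\tilde G}i=r^i$ for $0\le i\le T$. It is a sum of functions on the facets of a decomposable complex of order at most $16\tau+13$.
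\end{lemma}

\begin{proof}
Let $m=4\tau+3$ and $L=T^2$, so that $2^m=T/r$ and $L\ge2mT$. For each pair $(k,j)$ with $1\le k\le T$ and $1\le j\le L$, take a cycle with vertices $1,\dots,k$ and edges $(i,i+1)$ modulo $k$. For $k=1$ this is a loop, and for $k=2$ a double edge. Use disjoint sets of signs to generate the following independent variables.
\begin{itemize}
\item A \emph{selector}, which chooses one pair $(k,j)$ uniformly. It takes $3\tau$ signs.
\item At each vertex $i$, a uniform sign $s_i$ and a \emph{gate}. The gate is open with probability $2rT$ if $i=1$, and with probability $2r$ otherwise. This takes at most $3\tau+3$ signs.
\item At each edge $(i,i+1)$, a biased sign $\eta_i$, whose mean will be chosen from $\{0\}\cup\{\pm2^{-e}:e=0,\dots,m\}$. It takes $m+1$ signs.
\end{itemize}
Call an edge \emph{active} if the gates at its ends are open and $s_is_{i+1}\eta_i=1$. Let $\tilde G$ be the number of active edges in the selected cycle.

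For each edge, form a facet from the signs of the selector, of the edge, of its ends, and of vertex $1$ of its cycle. It has at most $16\tau+13$ elements. List the facets cycle by cycle, and within a cycle edge by edge. Every variable then lies in consecutive facets, so the complex is decomposable. Clearly $\tilde G$ is a sum of functions on the facets.

Fix a cycle $(k,j)$. Let $S$ be a nonempty proper subset of its edges, forming $c(S)$ disjoint paths. It meets $|S|+c(S)$ vertices, and the products $s_is_{i+1}$ along $S$ are independent and uniform. Hence all edges of $S$ are active with probability
\[
T^{\delta(S)}r^{|S|}(2r)^{c(S)},
\]
where $\delta(S)$ is $1$ if $S$ meets vertex $1$, and $0$ otherwise. This does not depend on the biases. All $k$ edges are active with probability
\[
T(2r)^k\,\E\prod_{i=1}^k\frac{1+s_is_{i+1}\eta_i}2=Tr^k(1+\beta_{k,j}),\qquad\beta_{k,j}=\prod_{i=1}^k\E\eta_i .
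\]
Averaging over the selector gives, for $1\le i\le T$,
\[
\E\binom{\tilde G}i=r^i\Big(1+\frac1L\sum_{j=1}^L\beta_{i,j}+\varepsilon_i\Big),\qquad
\varepsilon_i=\frac1T\sum_{k=i+1}^T\ \sum_{|S|=i}T^{\delta(S)}(2r)^{c(S)},
\]
where $S$ runs over edge sets of the cycle of length $k$. At most $T^{2c}$ of these sets consist of $c$ paths. Thus
\[
0\le\varepsilon_i\le T\sum_{c\ge1}(2rT^2)^c\le\tfrac12 .
\]
Since $c(S)\le i$, the number $\varepsilon_i$ is an integer multiple of $(2r)^i/T$, and hence of $2^{-mi}$.

Write the integer part of $L\varepsilon_i$ as a sum of ones, and its fractional part in binary. This expresses $L\varepsilon_i$ as a sum of at most $L/2+mT\le L$ numbers $2^{-e}$ with $0\le e\le mi$. Each such $-2^{-e}$, and also zero, is a product of $i$ admissible means. We can therefore choose the biases on the cycles of length $i$ so that $\sum_j\beta_{i,j}=-L\varepsilon_i$. The choices for different $i$ do not affect each other.
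\end{proof}

For $U$ we need a quadrature rule with equal weights. The proof is a one-dimensional version of the degree argument in \cite{BRV}.

\begin{lemma}\label{lem:quad}
There is a function $\tilde U$ of $30\tau+23$ uniform signs, with values in $[0,\ell]$, whose first $T$ moments equal those of $U$.
\end{lemma}

\begin{proof}
The quantile function $\bar U(v)=-\log(1-v/(1+r))$ satisfies $|\bar U'|\le r^{-1}$ and $|\bar U''|\le r^{-2}$. Let $\mathcal P$ be the space of functions $\psi=P\circ\bar U$ on $[0,1]$, where $P$ is a polynomial of degree at most $T$ and $\int_0^1\psi=0$. Since $\ell\geq2$, Markov's inequality gives $\|P'\|_\infty\le T^2\|P\|_\infty$ on $[0,\ell]$. So $\|\psi\|_\infty\le1$ implies
\[
\|\psi'\|_\infty,\ \|\psi''\|_\infty\le B:=2T^4/r^2=2^{10\tau+7}.
\]
Put $Q=4B^3=2^{30\tau+23}$. For $1\le j\le Q$ and $\|\psi\|_\infty\le1$, define
\[
v_j=\frac{j-1/2}Q,\qquad v_j(\psi)=v_j+\frac{\psi'(v_j)}{2BQ}\in[0,1].
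\]
By Taylor's formula, $\psi(v_j(\psi))\ge\psi(v_j)+\psi'(v_j)^2/(4BQ)$.

Let $\|\psi\|_\infty=1$. As $\psi$ has a zero, $|\psi'|\ge1$ somewhere. So $|\psi'|\ge1/2$ on an interval of length $1/(2B)$, which contains at least $Q/(4B)$ of the points $v_j$. The midpoint rule has error at most $B/(24Q^2)$. Therefore
\[
\frac1Q\sum_j\psi(v_j(\psi))\ge\frac1{64B^2Q}-\frac B{24Q^2}>0 .
\]
Fix an inner product $(\cdot,\cdot)$ on $\mathcal P$, and define a continuous vector field $H$ on $\{\|\psi\|_\infty\le1\}$ by $(H(\psi),\chi)=Q^{-1}\sum_j\chi(v_j(\psi))$ for all $\chi\in\mathcal P$. On the boundary, $(H(\psi),\psi)>0$. So $H$ is homotopic to the identity through fields without zeros on the boundary, and it vanishes at some $\psi_0$. Let $\tilde U$ take the values $\bar U(v_j(\psi_0))$, each with weight $1/Q$.
\end{proof}

Now let $\tau$ be large in terms of $a$. Put $\tilde Y=\ell\tilde G+\tilde U$, with the two terms defined on disjoint sets of signs. Then $\tilde Y\ge0$, and its first $T$ moments are those of $Y$. For $|z|=1$, Lemma~\ref{lem:geom} gives
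\[
\E z^{\tilde G}=\sum_{i=0}^T\big(r(z-1)\big)^i=\Big(1-\big(r(z-1)\big)^{T+1}\Big)\E z^G .
\]
With Lemma~\ref{lem:quad} and Taylor's formula, this yields
\begin{equation}\label{eq:cf}
\big|\E e^{\mathrm it\tilde Y}-\E e^{\mathrm itY}\big|\le(r\ell|t|)^{T+1}+\frac{2(\ell|t|)^{T+1}}{(T+1)!}\le2^{-T}t^2
\quad\text{for }|t|\le t_0:=\frac T{2e\ell}.
\end{equation}
Take independent copies $\tilde Y_k$, and put
\[
\tilde\xi=-\sum_{k\ge0}\frac{\tilde Y_k-1}{a+k}.
\]
The series converges in $L^8$, and the first eight moments of $\tilde\xi$ are those of $\xi$.

For $|t|\le at_0$, summing \eqref{eq:cf} over the factors shows that the characteristic functions of $\tilde\xi$ and $\xi$ differ by at most $C2^{-T}t^2$. For $|v|\le1$ we have $|\E e^{\mathrm ivY}|=(1+v^2)^{-1/2}\le1-v^2/4$, and so $|\E e^{\mathrm iv\tilde Y}|\le1-v^2/8$. For $|t|>at_0$, the factors with $a+k\ge|t|$ therefore bound both characteristic functions by
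\[
\exp\Big(-\frac{t^2}{8(|t|+1)}\Big)\le e^{-|t|/16}.
\]
By Fourier inversion, the supremum distance $\kappa$ between the two distribution functions satisfies
\[
\kappa\le\frac1{2\pi}\int\frac{|\E e^{\mathrm it\tilde\xi}-\E e^{\mathrm it\xi}|}{|t|}\,dt\le C2^{-T}t_0^2+Ce^{-ct_0}\le Ce^{-cT/\tau}.
\]
By Chebyshev's inequality their $L^1$ distance is at most $\int\min(\kappa,Cy^{-2})\,dy\le C\sqrt\kappa$. The inequality $\|\cdot\|_4\le\|\cdot\|_1^{1/7}\|\cdot\|_8^{6/7}$ then shows that the quantile functions of $\tilde\xi$ and $\xi$ are within $Ce^{-cT/\tau}$ in $L^4$.

Let $f$ be a partial sum of the series for $\tilde\xi$, long enough that $\|\bar f-\bar\xi\|_4\le Ce^{-cT/\tau}$. It involves finitely many signs. A disjoint union of decomposable complexes is decomposable, so for all large $n$ the distribution $q_f$ lies in a decomposable model $\Mcal_\Scal$ with $\omega(\Scal)\le30\tau+23$. We have $\E f=0$ and $\|f\|_2\le C$, and $\E e^{2f}\le C$ by \eqref{eq:onesided}, with constants independent of $\tau$. Lemma~\ref{lem:profile}(iii) gives
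\[
\av{D(p\|\Mcal_\Scal^*)}\le C\exp(-c2^\tau/\tau)+CN^{-1/6}.
\]
With $\tau=\lfloor(w-23)/30\rfloor$, this is at most $\exp(-2^{w/31})$ for $w\ge w_0(a)$ and $n\ge n_0(w,a)$. \qed

\end{document}
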